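# Generating random digraphs with given degrees and reciprocity: a quasi-polynomial algorithm for typical $p_1$ networks with logarithmic parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact tests in the $p_1$ model of Holland and Leinhardt require uniformly random digraphs with prescribed out-degrees, in-degrees and number of mutual dyads. We show that, unless NP = RP, no polynomial-time algorithm generates them for all inputs, even when one valid digraph is supplied. We then solve the problem for typical data from the model. If a network on $n$ nodes is drawn from a $p_1$ model whose parameters are at most $B$ in absolute value, our algorithm samples and counts the valid digraphs, with expected error at most $\delta$, in expected time $\exp(O((B+\log(n/\delta))^{10}))$. It is given $B$ but not the parameters. For inverse-polynomial $\delta$, the time is quasi-polynomial whenever every state of every dyad has probability at least $n^{-O(1)}$. No sparsity, density, regularity or minimum degree is assumed. For such data the whole triad census can also be held fixed.

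**Keywords:** *constrained distribution, mutual dyads, $p_1$ model, exact test, importance sampling, triad census*

## 1 Introduction

To decide whether a social network has unusually many transitive triads, one compares it with random networks that share its simpler features. The classical choice is to fix the out-degree and in-degree of each node and the number of mutual dyads. These are the sufficient statistics of the $p_1$ model (Holland & Leinhardt, 1981), so conditioning on them removes every unknown parameter and leaves a uniform distribution. Following Tao (2016), we call the task of sampling from this distribution Problem URCM0. Without the constraint on mutual dyads it is Problem URC0.

Tao (2016) disproved a conjecture that certain local moves connect all valid digraphs, and constructed an irreducible Markov chain with global moves. He left open whether the method scales to large networks, and whether sampling remains feasible when triad counts are fixed as well. We study these questions for arbitrary algorithms.

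In the worst case the problem is intractable (Theorem 1). The level of a statistical test, however, depends only on what happens for data drawn from the null model. Our main result, Theorem 2, treats such data. For every $p_1$ model with parameters of size $O(\log n)$, Problem URCM0 can be solved in quasi-polynomial time, with an error that is inverse-polynomial on average over the observed network.

The absence of further conditions matters because a single network can mix several regimes. Most nodes may have bounded degree while a few hubs form a nearly complete core, and a constant fraction of the links may be reciprocated. The theorem allows all of this at once. It does not require the parameters to be estimable, or the valid digraphs to be connected by local moves.

The algorithm cuts the adjacency matrix into blocks, divides each degree among the blocks at random, and recurses. It works because the joint law of the divided degrees is, with high probability, within a quasi-polynomial factor of a product law. For homogeneous random graphs and digraphs, much sharper forms of near-independence were proved by McKay & Wormald (1997) and McKay & Skerman (2016), using asymptotic enumeration. Our proof needs no enumeration formula.

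We borrow four tools:

- Recursive importance sampling follows Lindsten *et al.* (2017); see also Arratia & DeSalvo (2016).
- The truncation of importance weights follows Chatterjee & Diaconis (2018).
- Moment matching for sums of independent variables follows Daskalakis & Papadimitriou (2015) and Diakonikolas *et al.* (2016).
- The entropy bound for conditioned independent copies is that of Csiszár (1984).

The versions needed here are proved below.

Section 2 defines the model. Section 3 reviews earlier algorithms and proves the hardness result. Section 4 gives the new algorithm and its analysis, Section 5 applies it, and Section 6 concludes.

## 2 The $p_1$ model

Let $A$ be a binary $n\times n$ matrix with zero diagonal, where $n\ge3$. The state of the dyad $\{v,j\}$, seen from $v$, is $Y_{vj}=(A_{vj},A_{jv})$. The vector $D_v=\sum_{j\ne v}Y_{vj}$ records the out-degree and in-degree of $v$, and $M$ is the number of dyads in state $(1,1)$. Two matrices are *compatible* if they have the same $D=(D_v)$ and the same $M$. We write $\Omega(d,m)$ for the set of matrices with $D=d$ and $M=m$, and $N(d,m)$ for its size.

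For $y=(a,b)\in\{0,1\}^2$ put $\bar y=(b,a)$. Given a reciprocity parameter $\rho$ and points $s,t\in\mathbb R^2$, define

$$p_{s,t}(y)=\frac{\exp(s\cdot y+t\cdot\bar y+\rho ab)}{\kappa(s,t)},\tag{1}$$

where $\kappa(s,t)$ is the normalizing constant. Note that $p_{t,s}(\bar y)=p_{s,t}(y)$.

In the $p_1$ model each node has a parameter $\theta_v=(\alpha_v,\beta_v)$, the dyads are independent, and $Y_{vj}$ has law $p_{\theta_v,\theta_j}$. Thus

$$P(A)\propto\exp\Big(\sum_v\theta_v\cdot D_v+\rho M\Big),\tag{2}$$

so compatible matrices are equally likely.

We say that the model has *range* $B$ if $|\alpha_v|,|\beta_v|,|\rho|\le B$ for all $v$. Suppose every state of every dyad has probability at least $n^{-C}$. Then $|\rho|\le2C\log n$ and $|\alpha_v+\beta_j|\le C\log n$ for $v\ne j$. Adding a constant to every $\alpha_v$ and subtracting it from every $\beta_v$, we may take $\beta_1=0$. The model then has range $3C\log n$.

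We write $\mathcal L(X)$ for the law of $X$, and use the Hellinger distance

$$h^2(P,Q)=\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .$$

The function $h$ is a metric. Its square is jointly convex, is at most 2, and does not increase when the same random map is applied to both laws. It is bounded above by each of $\|P-Q\|_1$, the relative entropy $\mathrm{KL}(P\|Q)$ and the $\chi^2$ divergence.

For two laws on pairs $(d,u)$ we also have

$$\sum_dP(d)\,h^2\big(P(\cdot|d),Q(\cdot|d)\big)\le4h^2(P,Q),\tag{3}$$

however $Q(\cdot|d)$ is defined when $Q(d)=0$. Indeed, the left side is the squared distance from $P$ to the law $P(d)Q(u|d)$, and that law is within $h(P,Q)$ of $Q$.

## 3 Previous algorithms

### 3.1 Problem URC0

Rao *et al.* (1996) showed that tetrad and hexad swaps connect all digraphs with given degrees. Approximate sampling and counting take polynomial time for every degree sequence, by a reduction to the permanent (Jerrum *et al.*, 2004). When the diagonal is unrestricted, the tetrad chain itself mixes in polynomial time (Fu *et al.*, 2026).

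### 3.2 Problem URCM0

Markov chains for exact inference with reciprocity were given by McDonald *et al.* (2007), Tao (2016) and Gross *et al.* (2017), without bounds on the mixing time. Kryven *et al.* (2026) give asymptotically uniform samplers for the case $M=0$ and for edge-coloured graphs. They require the maximum degree to be below roughly the fourth root of the number of edges.

Jiang *et al.* (2015) proved that maximizing $M$ for given degrees is NP-hard. In a statistical test one valid matrix is already known, so their result does not by itself exclude a fast Markov chain. The next theorem does. Its construction forces most entries by a staircase pattern, as does the second counterexample of Tao (2016).

*Theorem 1*
Unless NP = RP, there is no polynomial-time randomized algorithm which, given any matrix $A$, samples within total variation distance $1/4$ of the uniform distribution on the matrices compatible with $A$.

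*Proof*
Let $H$ be a simple graph whose vertices are integers. Take as nodes the ordered pairs $(i,x)$ with $ix\in E(H)$. For each vertex $i$ choose a permutation $\pi_i$ of its neighbours. Draw an arc from $(i,x)$ to a different node $(y,j)$ if

1. $i<j$, or
2. $i=j$ and $\pi_i(x)=y$.

Each node has one outgoing and one incoming arc of the second kind, so the degrees do not depend on $\pi$.

Conversely, the sum of $j-i$ over all arcs is determined by the degrees. It takes its largest possible value exactly when all arcs with $i<j$ are present and all arcs with $i>j$ are absent. Hence every digraph with these degrees arises from a unique $\pi$.

The reverse of an arc $(i,x)\to(y,i)$ of the second kind is present exactly when $y<x$, or when $y=x$ and $\pi_x(i)=i$. Therefore $M$ equals a constant plus the *cost*

$$\#\{(i,x):\pi_i(x)<x\}+\#\{ix\in E(H):\pi_i(x)=x,\ \pi_x(i)=i\}.\tag{4}$$

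Let $G$ be a cubic graph with $g$ vertices, and let $\tau\ge g/2$ be the size of its smallest vertex cover. Permutations on $G$ of cost $c$ yield a cover of size at most $c$: take every vertex whose permutation is not the identity, and one end of each edge still uncovered. In the other direction, a cover $C$ yields permutations of cost $|C|$. Use the identity outside $C$, and on $C$ use the cyclic shift that sends each neighbour to the next larger one and the largest to the smallest.

Let $H$ be the disjoint union of $G$ and $g^2$ triangles. A triangle has six choices of cost 2 and two of cost 3. Let $A$ use the cyclic shift everywhere on $G$, at cost $g$, and a choice of cost 2 on each triangle. A choice on $G$ of cost $c\le g$ extends to exactly $b_{g-c}$ matrices compatible with $A$, where

$$b_t=\binom{g^2}{t}2^t6^{g^2-t},\qquad \frac{b_t}{b_{t-1}}\ge\frac g4\quad(1\le t\le g).$$

Choices of larger cost have no extension. For fixed $\gamma>0$, a uniform compatible matrix therefore has cost at least $(1+\gamma)\tau$ on $G$ with probability at most $6^g(4/g)^{\gamma g/2}=o(1)$.

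For large $g$, the supposed sampler would thus find a cover of size at most $(1+\gamma)\tau$ with probability at least $2/3$. For some $\gamma>0$, approximating minimum vertex cover in cubic graphs within a factor $1+\gamma$ is NP-hard (Alimonti & Kann, 2000). Hence NP $\subseteq$ BPP, which implies NP = RP. □

In particular, unless NP = RP, the chain of Tao (2016) does not mix in polynomial time on all inputs.

## 4 Proposed algorithm

Fix an integer $B\ge1$ and an accuracy $0<\delta\le1/2$, and put

$$\lambda=B+\log(n/\delta),\qquad \varepsilon=1/\lceil60n^2/\delta\rceil .$$

All constants, including those implied by $O(\cdot)$, are absolute.

### 4.1 Preliminaries

*Definition 1*
A *block* is a pair $(I,J)$ of sets of nodes that are either equal or disjoint. Its dyads are the pairs $\{v,j\}$ with $v\in I$, $j\in J$ and $v\ne j$. A *filling* assigns a state to each of them. A block with at most one dyad is a *leaf*.

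When discussing a block, we use $D_v$, $M$, $\Omega$ and $N$ with reference to its own dyads only. Equation (2) then holds for its fillings.

For a block that is not a leaf, cut $I$ into halves $I_1,I_2$ and $J$ into halves $J_1,J_2$ by a fixed rule, with sizes differing by at most one. The *children* of the block are the blocks $(I_a,J_b)$. There are three if $I=J$ and four otherwise. Starting from the whole matrix, this gives a tree of depth at most $\lceil\log_2n\rceil$ with fewer than $6n^2$ blocks.

For $v\in I$ put

$$S_v=(S_{v,1},S_{v,2}),\qquad S_{v,a}=\sum_{j\in J_a\setminus\{v\}}Y_{vj}.$$

For $v\in J$ define $S_v$ in the same way using $I_1,I_2$. Thus $S_{v,1}+S_{v,2}=D_v$. The *split* $\omega$ of a filling consists of $S=(S_v)$ together with the number of mutual dyads in each child. It specifies the degrees and mutual count of every child.

Section 4.2 constructs a distribution $Q(\cdot|d,m)$ on candidate splits whose parts add up to $(d,m)$. It gives positive probability to the split of every filling in $\Omega(d,m)$. The number $R$ of repetitions is fixed in Section 4.4. The algorithm is as follows.

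Problem: given a block and $(d,m)$, return an estimate $\hat N$ of $N(d,m)$ and, if $\hat N>0$, a filling $\hat A$.

- If some $d_v\notin\{0,\dots,n\}^2$, or if $m>\binom n2$, return $\hat N=0$.
- If the block is a leaf, return $N(d,m)\in\{0,1\}$, and the valid filling if there is one.
- FOR $i=1,\dots,R$, independently:
  - Draw $\omega_i$ from $Q(\cdot|d,m)$.
  - Call the algorithm independently on each child $c$, with the data prescribed by $\omega_i$, obtaining $\hat N_c$ and $\hat A_c$.
  - Set $w_i=\prod_c\hat N_c\big/Q(\omega_i|d,m)$. If $w_i>0$, join the $\hat A_c$ into a filling $A_i$.
- Return $\hat N=\frac1R\sum_iw_i$. If $\hat N>0$, return $\hat A=A_i$ with probability proportional to $w_i$.

*Lemma 1*
Any filling returned lies in $\Omega(d,m)$. For each $x\in\Omega(d,m)$ we have $E[\hat N\,\mathbf 1_{\hat A=x}]=1$. In particular $E\hat N=N(d,m)$.

*Proof*
Use induction from the leaves. The first claim holds because the parts of a split add up to $(d,m)$. For the second, $A_i=x$ requires $\omega_i$ to be the split of $x$. The probability of this event cancels the denominator of $w_i$, and each child contributes a factor 1 by induction. Thus $E[w_i\mathbf 1_{A_i=x}]=1$. Finally, $E[\hat N\mathbf 1_{\hat A=x}]=\frac1R\sum_iE[w_i\mathbf 1_{A_i=x}]$. □

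### 4.2 Selection of random splits

If the parameters were known, we could divide each $d_v$ according to the law of $S_v$ given $D_v=d_v$. We will instead guess a short summary of the parameters.

Let $\eta=\log(1+\varepsilon)$. A *grid value* is an integer multiple of $\eta$ in $[-B,B]$, and a *grid point* is a pair of grid values. There are $e^{O(\lambda)}$ grid points. Until the end of the proof of Theorem 2 we assume that all true parameters are grid values.

*Definition 2*
Tile $\mathbb R^2$, or $\mathbb R^3$, by half-open cubes of side $1/400$, called *boxes*. Let $L=\lceil C_0\log n\rceil$, where $C_0$ is a large constant. The *signature* of a finite multiset of points lists, for each box and each monomial of degree at most $L$, the sum of that monomial over the points in the box.

If $t,t'$ lie in the same box, then (1) gives, for all $s$ and $y$,

$$e^{-1/100}\le p_{s,t}(y)/p_{s,t'}(y)\le e^{1/100}.\tag{5}$$

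By symmetry the same holds in the first argument.

*Lemma 2*
Let $z\mapsto\pi_z$ be either

(a) the map $t\mapsto p_{s,t}$, for fixed $s$ and $\rho$; or

(b) the map sending the first three probabilities of a law on $\{0,1\}^2$ to that law.

For a multiset $T$, let $\mu_T$ be the law of a sum of independent variables with laws $\pi_z$, $z\in T$. If $T$ and $T'$ have at most $n$ points and the same signature, then $\|\mu_T-\mu_{T'}\|_1\le1/n$. In case (a) we also have

$$\Big|\sum_{t\in T}\log\kappa(s,t)-\sum_{t\in T'}\log\kappa(s,t)\Big|\le1 .$$

The proof is in the Appendix.

The signature of a multiset of at most $n$ grid points is determined by $O(B^2L^2)$ integers of $O(L\lambda)$ bits each. So there are $e^{O(\lambda^6)}$ such signatures. We build a *catalogue* containing one multiset for each. Since signatures add under unions, this takes time $e^{O(\lambda^6)}$: repeatedly add one grid point in every possible way, keeping one multiset per signature.

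A *guess* for a block consists of a grid value of $\rho$ and a catalogue multiset $T_H$ for each half $H$ of $I$ and $J$. There are $e^{O(\lambda^6)}$ guesses. The *correct* guess has the true $\rho$, and each of its $T_H$ has the signature of $\{\theta_j:j\in H\}$.

Given a guess, define $F_H$ on $\mathbb Z^2$ by

$$\sum_{a,b}F_H(a,b)\,x^az^b=\prod_{(\alpha,\beta)\in T_H}\big(1+e^{\beta}x+e^{\alpha}z+e^{\alpha+\beta+\rho}xz\big).$$

A sum of independent variables with laws $p_{s,t}$, $t\in T_H$, takes the value $u$ with probability proportional to $e^{s\cdot u}F_H(u)$.

If $I\ne J$ and $v\in I$, define a law on pairs with $u_1+u_2=d_v$ by

$$q_v(u_1,u_2|d_v)\propto F_{J_1}(u_1)F_{J_2}(u_2),\tag{6}$$

and symmetrically for $v\in J$.

If $I=J$, we must correct for the fact that a node has no dyad with itself. Let $T=T_{I_1}\cup T_{I_2}$. Call a box *crowded* if it contains at least $C_1\lambda$ points of $T$, where $C_1$ is a large constant. Among the grid points in crowded boxes, let $\hat s$ maximize

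$$e^{s\cdot d_v}\Big/\prod_{t\in T}\kappa(s,t).$$

Let $y(d_v)$ be a most likely state under $p_{\hat s,\hat s}$. Break ties by a fixed rule, and put $y(d_v)=(0,0)$ if no box is crowded. For $v\in I_1$ define

$$q_v(u_1,u_2|d_v)\propto F_{I_1}\big(u_1+y(d_v)\big)F_{I_2}(u_2),\qquad u_1+u_2=d_v,\tag{7}$$

and symmetrically for $v\in I_2$.

By a *uniform division* of $d_v$ we mean the pair $(u,d_v-u)$ with $u$ uniform on $\{0,\dots,n\}^2$. If all the weights in (6) or (7) vanish, let $q_v$ be the law of a uniform division. Let $\bar q_v$ use a uniform division with probability $1/n$, and $q_v$ otherwise.

A draw from $Q(\cdot|d,m)$ is now made as follows.

- Choose a guess uniformly at random.
- Draw $S_v$ from $\bar q_v(\cdot|d_v)$, independently for each node of the block.
- Choose uniformly among the ways to write $m$ as a sum of nonnegative integers, one for each child.

Sampling from $Q$ and evaluating $Q$ both take time $e^{O(\lambda^6)}$.

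In Lemmas 3, 4, 6 and 7 we fix a block that is not a leaf, draw its filling from the model, and use the correct guess to define $y(\cdot)$, $q_v$ and $\bar q_v$. A *class* consists of the nodes in one half whose parameters lie in one box. There are $O(B^2)$ classes.

*Lemma 3*
Suppose that $I=J$ and that $s=\theta_v$ lies in a crowded box. With probability at least $1-1/n$ we have $p_{s,s}(y(D_v))\ge1/8$.

*Proof*
A most likely state has probability at least $1/4$. So it suffices to bound the probability that $\hat s$ is a grid point $t$ with $\|p_{s,s}-p_{t,t}\|_\infty>1/8$. Fix such a point in a crowded box.

By the triangle inequality and the symmetry of (1),

$$\|p_{s,s}-p_{t,s}\|_\infty>1/16\quad\text{or}\quad\|p_{s,t}-p_{t,t}\|_\infty>1/16 .$$

By (5), we have $\|p_{s,\theta_j}-p_{t,\theta_j}\|_\infty\ge1/32$ for every $\theta_j$ in the box of $s$, or for every $\theta_j$ in the box of $t$. Signatures record the number of points in each box, so this applies to at least $C_1\lambda-1$ nodes $j\in I\setminus\{v\}$. The likelihood ratio

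$$\Lambda=\prod_{j\in I\setminus\{v\}}\frac{p_{t,\theta_j}(Y_{vj})}{p_{s,\theta_j}(Y_{vj})}=e^{(t-s)\cdot D_v}\prod_{j\in I\setminus\{v\}}\frac{\kappa(s,\theta_j)}{\kappa(t,\theta_j)}$$

therefore satisfies

$$E\sqrt\Lambda=\prod_{j\in I\setminus\{v\}}\Big(1-\tfrac12h^2(p_{s,\theta_j},p_{t,\theta_j})\Big)\le(1-2^{-13})^{C_1\lambda-1}.$$

The point $s$ is itself a candidate for $\hat s$. By Lemma 2 and the bound $0\le\log\kappa\le5B+2$, the event $\hat s=t$ implies $\Lambda\ge e^{-O(B)}$. By Markov's inequality its probability is at most $e^{O(B)}(1-2^{-13})^{C_1\lambda-1}$. Summing over the $e^{O(\lambda)}$ choices of $t$ proves the claim when $C_1$ is large enough. □

Let $P_v=\mathcal L(S_v)$. Let $\bar P_v$ be the mixture of $\mathcal L(D_v)$, with weight $1-1/n$, and the uniform law on $\{0,\dots,n\}^2$. Define

$$\Pi_v(u_1,u_2)=\bar P_v(u_1+u_2)\,\bar q_v(u_1,u_2|u_1+u_2).$$

This law gives probability at least $(n+1)^{-6}$ to every possible value of $S_v$.

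*Lemma 4*
$\sum_vh^2(P_v,\Pi_v)=O(\lambda^3)$.

*Proof*
Put $e_v=E\,h^2\big(P_v(\cdot|D_v),q_v(\cdot|D_v)\big)$. The two uniform admixtures in $\Pi_v$ change it by at most $4/n$ in $\ell_1$. Hence $h^2(P_v,\Pi_v)\le2e_v+8/n$, and it suffices to bound $\sum_ve_v$.

By symmetry take $v\in I$. Let $S'_1,S'_2$ be independent, where $S'_a$ is a sum of independent variables with laws $p_{\theta_v,t}$, $t\in T_{J_a}$.

Suppose first that $I\ne J$. By Lemma 2, $\|P_v-\mathcal L(S'_1,S'_2)\|_1\le2/n$. The law of $(S'_1,S'_2)$ given its sum is exactly (6), because the factor $e^{\theta_v\cdot(u_1+u_2)}$ cancels. So $e_v\le8/n$ by (3).

Now suppose that $I=J$, and say $v\in I_1$. Write $p=p_{\theta_v,\theta_v}$, and let $Y$ be an extra independent variable with law $p$. By Lemma 2, the laws of $(S_{v,1}+Y,S_{v,2})$ and $(S'_1,S'_2)$ are within $2/n$ in $\ell_1$. We show that $Y$ can be replaced by any fixed state $y$ with $p(y)\ge1/8$.

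Let $n_v$ be the size of the class of $v$. For each other node $j$ in that class, (5) gives $p_{\theta_v,\theta_j}\ge p/2$. So $Y_{vj}$ can be generated by tossing a fair coin, using $p$ on heads and $2p_{\theta_v,\theta_j}-p$ on tails. Condition on the coins, and suppose there are $k$ heads.

Compare the state counts of these $k$ dyads together with $y$, and the state counts of the same dyads together with $Y$. At a count vector $c$, the first law has density $c_y/((k+1)p(y))$ with respect to the second. Its $\chi^2$ divergence is therefore at most $8/(k+1)$. Since $k$ is binomial with parameters $n_v-1$ and $1/2$, we have $E[1/(k+1)]\le2/n_v$. Convexity and the triangle inequality now give

$$h^2\big(P_v,\mathcal L(S'_1-y,S'_2)\big)=O(1/n_v).$$

The law of $(S'_1-y,S'_2)$ given its sum is (7), with $y$ in place of $y(d_v)$. Apply (3) to each of the at most four states with $p(y)\ge1/8$, and add the results. If $\theta_v$ lies in a crowded box, Lemma 3 then gives $e_v\le O(1/n_v)+2/n$.

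The sum of $1/n_v$ over all nodes is the number of classes, which is $O(B^2)$. The nodes outside crowded boxes number $O(B^2\lambda)$, and each has $e_v\le2$. □

### 4.3 Near-independence of the degrees

We must now show that little is lost by treating the $S_v$ as independent. The first step shows that a row which is pooled with $k$ independent copies of itself is well hidden.

*Lemma 5*
Let $H=H_1\cup H_2$ be a partition of a set of at most $n$ indices, and let $k\le n$. Let $Y^0,\dots,Y^k$ be independent copies of a row $(Y_j)_{j\in H}$ whose entries are independent and lie in $\{0,1\}^2$. Let $W_j$ record how often each state occurs among $Y^0_j,\dots,Y^k_j$, and put

$$U=\Big(\sum_{j\in H_1}Y^0_j,\ \sum_{j\in H_2}Y^0_j\Big).$$

For $0<\gamma<1$, with probability at least $1-\gamma$,

$$h^2\big(\mathcal L(U|W),\mathcal L(U)\big)=O\Big(\frac{\lambda^5+\log(1/\gamma)}{k+1}\Big).$$

*Proof*
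Given $W$, the entries $Y^0_j$ are independent, and by exchangeability $Y_j^0$ has law $W_j/(k+1)$. Regard these laws as points of $\mathbb R^3$, as in Lemma 2(b). Put two values of $W$ in the same *cell* if they give the same signature on $H_1$ and the same signature on $H_2$.

Each signature is determined by $O(L^3)$ integers of $O(L\log n)$ bits. So the number of cells is $Z=e^{O(\lambda^5)}$. With probability at least $1-\gamma$, the cell $\mathcal C$ containing $W$ has $P(\mathcal C)\ge\gamma/Z$.

By Lemma 2, the laws $\mathcal L(U|W)$ arising in one cell are within $2/n$ of each other in $\ell_1$. Hence they are within $2/n$ of their average $\mathcal L(U|\mathcal C)$.

Relative entropy with respect to a product law is superadditive, and the event $\mathcal C$ is symmetric in the rows. Therefore

$$(k+1)\,\mathrm{KL}\big(\mathcal L(Y^0|\mathcal C)\,\big\|\,\mathcal L(Y^0)\big)\le\mathrm{KL}\big(\mathcal L(Y^0,\dots,Y^k|\mathcal C)\,\big\|\,\mathcal L(Y^0,\dots,Y^k)\big)=\log\frac1{P(\mathcal C)}.$$

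It follows that $h^2(\mathcal L(U|W),\mathcal L(U))\le4/n+2\log(Z/\gamma)/(k+1)$. □

*Lemma 6*
With probability at least $1-2\varepsilon$, the observed value of $S$ satisfies

$$P(S)\le e^{O(\lambda^9)}\prod_v\Pi_v(S_v).$$

*Proof*
Order the nodes of the block by their labels, and let $P_v^*=\mathcal L(S_v|S_{>v})$. Then $P(S)=\prod_vP_v^*(S_v)$. Let $k_v$ be the number of nodes that precede $v$ in its class. We first claim that, with probability at least $1-\varepsilon/n$,

$$h^2(P_v^*,P_v)=O\big(\lambda^5/(k_v+1)\big).\tag{8}$$

This is trivial if $k_v=O(\lambda)$, so assume that $ne^{-k_v/8}\le\varepsilon/(2n^2)$.

Let $H$ be the set of nodes $j>v$ for which $\{v,j\}$ is a dyad of the block. If $j\in H$ and $l$ precedes $v$ in its class, then $\{l,j\}$ is also a dyad of the block. By (5), $p_{\theta_l,\theta_j}\ge\frac12p_{\theta_v,\theta_j}$. We may therefore generate $Y_{lj}$ with a fair coin so that on heads it has the law of $Y_{vj}$.

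Put $k=\lfloor k_v/4\rfloor$. By Hoeffding's inequality, except with probability $\varepsilon/(2n^2)$, every $j\in H$ receives at least $k$ heads. In that case *select* the first $k$ dyads with heads at each $j$. Given the coins, the selected dyads form $k$ independent copies of the row $(Y_{vj})_{j\in H}$.

Let $\mathcal G$ be the information consisting of

- all the coins;
- all dyads that are neither selected nor incident with $v$;
- for each $j\in H$, the counts $W_j$ of the states among $Y_{vj}$ and the selected $Y_{lj}$.

If some $j$ receives too few heads, let $\mathcal G$ reveal everything.

The nodes in a class lie in the same half. So $W_j$ determines the total contribution to $S_j$ of the dyads that it counts, and hence $\mathcal G$ determines $S_{>v}$. When there are enough heads, the dyads joining $v$ to earlier nodes remain independent of $\mathcal G$ and of the other dyads at $v$. They only add an independent term to $S_v$.

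Apply Lemma 5 conditionally on the coins, with $\gamma=\varepsilon/(2n^2)$. Outside an event $\mathcal E$ of probability at most $\varepsilon/n^2$, we obtain

$$h^2(\mathcal L(S_v|\mathcal G),P_v)=O(\lambda^5/k_v).$$

Since $P_v^*$ is the conditional average of $\mathcal L(S_v|\mathcal G)$ given $S_{>v}$, convexity gives

$$h^2(P_v^*,P_v)\le O(\lambda^5/k_v)+2P(\mathcal E|S_{>v}).$$

By Markov's inequality, $P(\mathcal E|S_{>v})\le1/n$ with probability at least $1-\varepsilon/n$. This proves (8).

In each class the terms $1/(k_v+1)$ add up to $O(\log n)$. Combining (8) with Lemma 4, with probability at least $1-\varepsilon$ we have

$$\sum_vh^2(P_v^*,\Pi_v)=O(\lambda^8).\tag{9}$$

It remains to pass from distances to likelihood ratios. Put $\Gamma=(n+1)^6$ and $\sigma=1/\log\Gamma$. For $0\le x\le\Gamma$,

$$x^{1+\sigma}\le1+(1+\sigma)(x-1)+11(\sqrt x-1)^2.\tag{10}$$

For $x\le4$, multiply the inequality $x^\sigma\le1+\sigma(x-1)$ by $x$ and use $(x-1)^2\le9(\sqrt x-1)^2$. For $x>4$, use $x^{1+\sigma}\le ex\le4e(\sqrt x-1)^2$.

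Apply (10) to $x=P_v^*/\Pi_v$, which is at most $\Gamma$, and average under $\Pi_v$. This gives

$$E\Big[\Big(\frac{P_v^*(S_v)}{\Pi_v(S_v)}\Big)^{\sigma}\ \Big|\ S_{>v}\Big]\le\exp\big(11h^2(P_v^*,\Pi_v)\big).$$

Multiplying over the nodes, we get

$$E\Big[\Big(\frac{P(S)}{\prod_v\Pi_v(S_v)}\Big)^{\sigma}\exp\Big(-11\sum_vh^2(P_v^*,\Pi_v)\Big)\Big]\le1 .$$

By Markov's inequality and (9), with probability at least $1-2\varepsilon$,

$$\log\frac{P(S)}{\prod_v\Pi_v(S_v)}\le\big(O(\lambda^8)+\log(1/\varepsilon)\big)\log\Gamma=O(\lambda^9).\qquad\square$$

### 4.4 Correctness and running time

*Lemma 7*
There is a constant $C_2$ such that, with $K=\exp(C_2\lambda^9)$, the split $\omega$ of the random filling satisfies

$$P(\omega|D,M)\le K\,Q(\omega|D,M)$$

with probability at least $1-3\varepsilon$.

*Proof*
The numbers $n^{-2}\prod_v\bar P_v(d_v)$, summed over the possible pairs $(d,m)$, add up to at most 1. Hence, with probability at least $1-\varepsilon$,

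$$P(D,M)\ge\varepsilon n^{-2}\prod_v\bar P_v(D_v).$$

Together with Lemma 6 this gives, with probability at least $1-3\varepsilon$,

$$P(\omega|D,M)\le\frac{P(S)}{P(D,M)}\le e^{O(\lambda^9)}\prod_v\bar q_v(S_v|D_v).$$

The distribution $Q$ makes the correct guess with probability at least $e^{-O(\lambda^6)}$. It divides $M$ in any given way with probability at least $n^{-6}$. So $Q(\omega|D,M)\ge e^{-O(\lambda^6)}\prod_v\bar q_v(S_v|D_v)$. □

We run the algorithm with $R=\lceil K/\varepsilon^2\rceil$. If $\hat N=0$, we regard $\hat A$ as a special symbol denoting failure.

*Theorem 2*
Let $B\ge1$, $0<\delta\le1/2$ and $\lambda=B+\log(n/\delta)$. On every input $(d,m)$ the algorithm runs in expected time $\exp(O(\lambda^{10}))$, and any matrix it returns lies in $\Omega(d,m)$.

Suppose that the input is the pair $(D,M)$ of a matrix drawn from any $p_1$ model of range $B$. Then

$$E\Big|\frac{\hat N}{N(D,M)}-1\Big|\le\delta
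\qquad\text{and}\qquad
E\,\big\|\mathcal L(\hat A|D,M)-\mathrm{Unif}\,\Omega(D,M)\big\|_1\le\delta .$$

*Proof*
For a block $b$, let $\mathrm{err}(b)=E|\hat N/N-1|$ when its input is drawn from the model. This is zero for a leaf. For any other block, let $N_c$ be the true count for child $c$ under the split $\omega_i$, and put

$$w_i^*=\prod_cN_c\Big/Q(\omega_i|d,m).$$

By (2), $P(\omega_i|d,m)=\prod_cN_c/N$.

We first compare $w_i$ with $w_i^*$. Both vanish if some $N_c=0$. Otherwise the ratios $\hat N_c/N_c$ are independent, nonnegative and of mean 1, so

$$E\Big|\prod_c\frac{\hat N_c}{N_c}-1\Big|\le\sum_cE\Big|\frac{\hat N_c}{N_c}-1\Big| .$$

The factor $w_i^*/N$ turns an average over $Q(\cdot|d,m)$ into an average over $P(\cdot|d,m)$. After we also average over $(D,M)$, the input of each child has exactly its law under the model. Hence

$$E\,\frac{|w_i-w_i^*|}{N}\le\sum_c\mathrm{err}(c).$$

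Next, given $(d,m)$, the variables $\phi_i=w_i^*/N=P(\omega_i|d,m)/Q(\omega_i|d,m)$ are independent and have mean 1. The truncated variable $\phi_i\mathbf 1_{\phi_i\le K}$ has variance at most $K$. By Lemma 7, the remainder $\phi_i\mathbf 1_{\phi_i>K}$ has overall mean at most $3\varepsilon$. Therefore

$$E\Big|\frac1R\sum_i\phi_i-1\Big|\le\sqrt{K/R}+6\varepsilon\le7\varepsilon .$$

Thus $\mathrm{err}(b)\le7\varepsilon+\sum_c\mathrm{err}(c)$, and the error for the whole matrix is at most $42n^2\varepsilon$.

We now remove the assumption that the parameters are grid values. Round each of them towards zero. This changes each dyad probability by a factor between $e^{-10\eta}$ and $e^{10\eta}$, so it changes the law of the matrix by at most $10n^2\varepsilon$ in $\ell_1$. By Lemma 1, the conditional error given the input lies in $[0,2]$. Its mean therefore changes by at most $10n^2\varepsilon$. Since $52n^2\varepsilon\le\delta$, the first bound follows.

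For the second bound, fix the input. By Lemma 1, for each $x\in\Omega(d,m)$,

$$P(\hat A=x)-\frac1N=E\Big[\Big(1-\frac{\hat N}N\Big)\mathbf 1_{\hat A=x}\Big].$$

Summing absolute values and adding $P(\hat N=0)$ shows that the $\ell_1$ distance is at most $E|\hat N/N-1|$.

Finally, there are $O((4R)^{\lceil\log_2n\rceil})=e^{O(\lambda^{10})}$ calls. The exponential of a grid value is a rational number of $e^{O(\lambda)}$ bits. So the probabilities $Q(\omega|d,m)$ are rationals of $e^{O(\lambda^6)}$ bits, and the length of the weights grows by a factor $O(R)$ per level. All the arithmetic, and exact sampling using fair bits, therefore takes expected time $e^{O(\lambda^{10})}$. □

### 4.5 Discussion

The guarantee is an average over the observed network, and it holds separately for every parameter vector of range $B$. It does not certify the output for a particular input. Theorem 1 shows that some restriction on the inputs is needed, because its proof would turn a quasi-polynomial sampler for all inputs into a randomized quasi-polynomial algorithm for NP.

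*Remark 1*
No chain that stays inside $\Omega(d,m)$ and changes a bounded number of entries per step can achieve the guarantee of Theorem 2, however long it runs.

To see this, let $H$ be a cycle of length $2k$ in the proof of Theorem 1. Each $\pi_i$ is the identity or a transposition. The cost (4) can be written as a sum over the edges of $H$, with $1/2$ for an edge whose ends make different choices and 1 for any other edge. So exactly two matrices minimize it, and they differ in $8k$ entries.

Give these $4k$ nodes the parameter $(0,0)$, give all other nodes the parameter $(-3\log n,-3\log n)$, and put $\rho=0$. With probability bounded below independently of $n$, the observed network is one of the two minimizers together with isolated nodes. Moves that change fewer than $8k$ entries can never leave it.

## 5 Applications

### 5.1 Monte Carlo tests

Given an observed matrix $A$ and a test statistic, run the algorithm $k$ times independently, and compute the usual Monte Carlo $p$-value. Count a failed run as at least as extreme as $A$.

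*Corollary 1*
Under every $p_1$ model of range $B$, the probability that this $p$-value is at most $a$ does not exceed $a+k\delta$.

Suppose instead that $A$ has a law $\nu$ with $\mathrm{KL}(\nu\|P)\le\Delta$ for some $p_1$ model $P$ of range $B$. Then the rejection probability differs from that of the test using exact uniform samples by at most $k(\Delta+1)/\log(1/\delta)$.

*Proof*
Let $f(A)\in[0,2]$ be the $\ell_1$ error of one run. Given $A$, the $k$ outputs are within total variation distance $kf(A)/2$ of independent uniform samples. The test using exact samples has level $a$, and $E_Pf\le\delta$. This proves the first claim.

For the second, put $t=\frac12\log(1/\delta)$. By convexity, $E_Pe^{tf}\le1+\delta e^{2t}/2<e$. The variational formula for relative entropy gives $tE_\nu f\le\Delta+\log E_Pe^{tf}\le\Delta+1$. □

### 5.2 The triad census

Tao (2016) proposed fixing further statistics alongside $M$. For data from the model this costs little more.

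*Corollary 2*
Let $\Theta$ be a statistic that is computable in polynomial time and takes at most $V$ values, and let $0<\gamma\le1/2$. Suppose that $A$ is drawn from a $p_1$ model of range $B$. In expected time

$$\exp\big(O((B+\log(nV/\gamma))^{10})\big)$$

one can sample from the uniform distribution on the matrices that share $D$, $M$ and $\Theta$ with $A$, with expected total variation error at most $2\gamma$.

*Proof*
Run the algorithm $k=\lceil V/\gamma\rceil$ times with $\delta=\gamma/k$, and return the first output with the required value of $\Theta$.

Suppose first that the outputs are exactly uniform. Then the result, if there is one, has the required law. Let $f_1,f_2,\dots$ be the proportions of $\Omega(D,M)$ on which $\Theta$ takes its various values. Since $A$ is itself uniform given $(D,M)$, the probability of returning nothing is $E\sum_if_i(1-f_i)^k\le V/k\le\gamma$.

Using the actual outputs adds at most $k\delta/2\le\gamma$ to the expected error. □

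The triad census consists of 16 counts, so it takes at most $n^{48}$ values. For models of range $O(\log n)$ and inverse-polynomial $\gamma$, the whole census can therefore be held fixed in quasi-polynomial time. The numbers of in-stars and out-stars are already determined by the degrees.

## 6 Conclusion

Uniform generation of digraphs with given degrees and number of mutual dyads is NP-hard in the worst case, even from a valid starting point. For typical data from any $p_1$ model whose dyad probabilities are at least inverse-polynomial, it can be done in quasi-polynomial time without knowing the parameters. The same holds for approximate counting, and for sampling with the triad census fixed.

The exponent 10 makes this a theoretical result, and we do not propose the algorithm for use as it stands. Three questions remain open:

- Can the running time be made polynomial for all models of range $O(\log n)$?
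- Does a similar bound hold for every input whose fitted parameters are $O(\log n)$, whether or not it is typical?
- Can the dependence on $B$ be removed for typical data?

## A Proof of Lemma 2

Consider one box, with centre $z_0$. Suppose that it contains the points $z_1,\dots,z_k$ of $T$ and $z'_1,\dots,z'_k$ of $T'$. The two numbers of points agree because the signature includes the constant monomial. Put $r=1/200$, so that all these points are within $r/4$ of $z_0$ in the maximum norm.

The map $z\mapsto\pi_z$ extends holomorphically to the complex polydisc $\|z-z_0\|_\infty\le r$, and there

$$\|\pi_z-\pi_{z_0}\|_1\le1/8.\tag{A1}$$

In case (b) the map is affine, and the left side is at most $6r$. In case (a),

$$\pi_z(y)=\frac{\pi_{z_0}(y)\,e^{(z-z_0)\cdot\bar y}}{\kappa(s,z)/\kappa(s,z_0)}.$$

The exponential is within $0.011$ of 1. So is the denominator, which is an average of such exponentials. This gives (A1).

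Suppose that $g$ is holomorphic on the polydisc with $|g|\le1$. By Cauchy's estimates, its Taylor polynomial of degree $L$ approximates it on the box with error at most

$$\sum_{i>L}(i+1)^24^{-i}=O(2^{-L}).$$

This polynomial has the same sum over both sets of points. Hence

$$\sum_jg(z_j)-\sum_jg(z'_j)=O(k2^{-L}).\tag{A2}$$

In case (a), take $g(z)=\log(\kappa(s,z)/\kappa(s,z_0))$ and sum over the boxes. The total is $O(n2^{-L})$, which proves the second assertion when $C_0$ is large enough.

For the first assertion, suppose that $k\le L$. Choose a linear form that is injective on the distinct points among the $z_j$ and $z'_j$. Its values on the two multisets have the same first $k$ power sums. By Newton's identities the two multisets are equal.

Now suppose that $k>L$. Fix $\xi\in\mathbb R^2$ and put $\varphi(z)=\sum_y\pi_z(y)e^{\mathrm i\xi\cdot y}$. The characteristic functions of the two sums belonging to this box, evaluated at $\xi$, are $\prod_j\varphi(z_j)$ and $\prod_j\varphi(z'_j)$. There are two cases.

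- If $|\varphi(z_0)|<1/4$, then (A1) shows that every factor has modulus below $3/8$. Both products have modulus at most $2^{-L}$.
- If $|\varphi(z_0)|\ge1/4$, then (A1) shows that $g=\log(\varphi/\varphi(z_0))$ is holomorphic with $|g|\le\log2$. Both products have modulus at most 1, and $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$. By (A2) they differ by $O(k2^{-L})$.

Both sums take values in $\{0,\dots,k\}^2$. By Fourier inversion their laws differ by $O(k^32^{-L})$ in $\ell_1$. Replacing the points of $T$ by those of $T'$ one box at a time gives $\|\mu_T-\mu_{T'}\|_1=O(n^32^{-L})$. This is at most $1/n$ when $C_0$ is large enough. □
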